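# The sharp detection boundary for pairwise separated high-dimensional mean vectors under covariance heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test the equality of $K$ mean vectors in $\mathbb R^p$ against the alternative of Wu and Hu (2024), in which every two groups differ in some coordinate by at least $c\sqrt{\log p}$ standard errors. We assume that $K=p^{\kappa+o(1)}$ with $\kappa>0$, that kurtoses are bounded, and that all sample sizes grow faster than $\log p$. The correlation matrices are unknown, unrestricted and may differ between groups. The squared standard errors of a coordinate may differ between groups by a factor $\omega\in[1,\infty]$. We determine the exact minimax constant $c^*(\kappa,\omega)$. For $1/3\le\kappa<1$, unrestricted variances raise it by exactly a factor $\sqrt2$ over equal variances. For Gaussian data we also find the exact power threshold of the studentized maximum tests of Wu and Hu, and identify when it equals $c^*$.

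**Keywords** Multi-sample hypothesis · High dimension · Minimax lower bound · Detection boundary · Screening

## 1 Introduction

Many experiments measure thousands of variables under a large number of conditions. Both the dimension and the number of groups can then exceed the sample sizes, and the groups need not share a covariance matrix.

For $i=1,\dots,K$, let $X_{i1},\dots,X_{in_i}\in\mathbb R^p$ be independent samples, i.i.d. within each group, with mean $\mu_i$ and positive coordinate variances $\sigma_{il}^2$. Put $s_{il}^2=\sigma_{il}^2/n_i$ and
$$\Delta_{ij}=\max_{1\le l\le p}\frac{|\mu_{il}-\mu_{jl}|}{(s_{il}^2+s_{jl}^2)^{1/2}}.$$
We consider the problem
$$H_0:\mu_1=\dots=\mu_K\quad\text{vs.}\quad H_1(c):\Delta_{ij}\ge c\sqrt{\log p}\ \text{ for all }i\ne j.\tag{1}$$
Building on Chang et al. (2017), Wu and Hu (2024) proposed bootstrap tests based on the largest pairwise difference, with and without screening. Their Theorems 2 and 4 give consistency of the studentized tests against $H_1(\sqrt2+o(1))$, with proofs written for $K=3$. We ask how far $\sqrt2$ can be lowered. For fixed $K$ it cannot. When $K$ grows, all $\binom K2$ separations must be hidden in only $p$ coordinates, and the answer depends on how heterogeneous the groups may be.

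Cai et al. (2014) and Cai and Xia (2014) obtained rate-optimal maximum tests for a fixed number of groups. Lin et al. (2023) studied bootstrap tests under variance decay. The sharp boundary for sparse signals in independent Gaussian noise is due to Ingster (1997) and Donoho and Jin (2004). Extensions cover incoherent designs (Arias-Castro et al. 2011), decaying correlations (Hall and Jin 2010) and weakly dependent coordinates (Zhong et al. 2013). Minimax rates are known for equicorrelated noise (Kotekal and Gao 2021) and for known unequal variances (Chhor et al. 2022). To our knowledge, none of these results gives the boundary for (1).

Suppose that $K=p^{\kappa+o(1)}$ and $s_{il}^2\le\omega s_{jl}^2$ for all $i,j,l$. Define
$$I(\lambda)=\begin{cases}\sqrt{(\lambda-\kappa)_+},&0\le\lambda\le3\kappa,\\ \sqrt{2(\lambda+\kappa)}-\sqrt{2\kappa},&\lambda\ge3\kappa.\end{cases}$$
This is the Ingster–Donoho–Jin boundary for $K$ signals among $Kp^\lambda$ independent observations. For $\kappa>0$, bounded kurtoses and $\min_in_i/\log p\to\infty$, we prove that the minimax constant for (1) is
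$$c^*(\kappa,\omega)=\sup_{1\le v\le\omega,\ v<\infty}\ \max_{0\le\lambda\le1}\frac{\sqrt v\,I(\lambda)+I(1-\lambda)}{\sqrt{1+v}}.\tag{2}$$

The lower bound gives each group its own correlation pattern, arranged so that any two hidden signals meet in some coordinate. The main difficulty is to show that no covariance structure is worse, even when it is unknown. The matching test uses unbiased polynomial statistics, in the spirit of He et al. (2021), with weights chosen by a minimax argument of Le Cam–Birgé type.

Section 2 constructs the test, Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the Appendix.

**Notation.** We write $\ell=\log p$, $n=\min_in_i$, and $|\cdot|_\infty$ for the largest absolute entry. Limits are as $p\to\infty$. Let $J(0)=0$ and
$$J(a)=\kappa+a^2\quad(0<a\le\sqrt{2\kappa}),\qquad J(a)=a^2/2+a\sqrt{2\kappa}\quad(a\ge\sqrt{2\kappa}).$$
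Then $I(J(a))=a$ and $J(a)\ge a^2/2$.

## 2 Methodology

Throughout this section, $\kappa>0$ and $n/\ell\to\infty$.

### 2.1 Reduction to bounded studies

Let $n'=\lfloor\sqrt{n\ell}\rfloor$. Divide each group into $n'$ equal blocks, discarding the remainder, and let $\bar X_i^{(k)}$ be the block means. We form two equally large families $\mathcal A,\mathcal B$ of *studies* $Y_{i1},\dots,Y_{in'}$.

* If $\omega=\infty$, let $Y_{ik}=\bar X_{2i-1}^{(k)}-\bar X_{2i}^{(k)}$, and put $\lfloor K/4\rfloor$ studies in each family.
* If $\omega<\infty$, take disjoint sets $\mathcal A,\mathcal B,\mathcal C$ of $\lfloor K/3\rfloor$ groups. Let $\hat\mu$ be the coordinatewise median of the sample means in $\mathcal C$, and let $Y_{ik}=\bar X_i^{(k)}-\hat\mu$.

Set aside two pilot samples of size $m'=\lfloor\sqrt{n'\ell}\rfloor$ in each study. Put $m=n'-2m'$ and $T=(m/\ell)^{1/4}$. Variances and covariances are estimated by median-of-means, with $\lceil8(\kappa+3)\ell\rceil$ blocks, applied to half-products of differences of disjoint pairs of vectors.

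From the first pilot, estimate the standard deviation of $Y_{i1l}$ and multiply it by $1+(\ell/m')^{1/4}$. Divide $Y_{ikl}$ by the result and clip to $[-T,T]$, obtaining $W_{ikl}$.

From the second pilot, estimate $R_i=\operatorname{Cov}(W_{i1})$ entrywise. Let $\hat R_i$ be the nearest point, in $|\cdot|_\infty$, of a fixed finite $\ell^{-1}$-net of the positive semidefinite matrices with diagonal at most one.

From now on we condition on $\hat\mu$ and the pilots. The remaining $m$ vectors of each study give $Z_{ik}=T^{-2}W_{ik}$. With $x_i=T^2EW_{i1}$,
$$EZ_{ik}=\ell x_i/m,\qquad \operatorname{Cov}(Z_{ik})=\ell R_i/m.$$
By Lemma 2 below, there is a sequence $\eta_p\to0$ such that, with probability tending to one, for all $i,k,l$,
$$|Z_{ik}|_\infty\le\eta_p,\quad |\hat R_i-R_i|_\infty\le\eta_p,\quad R_{i,ll}\le1,\quad R_{i,ll}\ge1-\eta_p\ \text{ if }|x_{il}|\le1/\eta_p.\tag{3}$$

Call the studies *null* if $\max_i|x_i|_\infty\le\eta_p$. Call $(i,j)\in\mathcal A\times\mathcal B$ *$(a,b)$-linked* if $|x_{il}|\ge a$ and $|x_{jl}|\ge b$ for some $l$.

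### 2.2 Polynomial test

Fix amplitudes $a,b\in(0,\sqrt{2\kappa})$, and restrict attention to a set of $p_0\le p$ coordinates. Choose constants with
$$0<\delta<\kappa-\max(a,b)^2/2,\qquad 0<\epsilon<\min(\delta/22,a^2,b^2).\tag{4}$$
Put $d=2\lceil\epsilon\ell/2\rceil$, $D=a^2+b^2+1$, and
$$\Psi(u)=\sum_{r\ge d,\ r\text{ even}}\binom mr(u/m)^r.$$
For $i\in\mathcal A$, define
$$\mathcal D_i=\{\beta:\beta^\top\hat R_i\beta\le1,\ \|\beta\|_1\le L\},\qquad \Gamma_i(\beta,\tilde\beta)=\Psi(a^2\ell\,\beta^\top\hat R_i\tilde\beta)+p^{-D}.$$
The constant $L$ comes from Lemma 4. Primes denote the corresponding objects for $\mathcal B$, with $b$ in place of $a$. Lemma 4 also supplies a nonnegative measure $w_{ij}$ on $\mathcal D_i\times\mathcal D_j'$, depending on the data only through $\hat R_i,\hat R_j$.

For $\xi=(i,\beta)$, let $y_k=a\beta^\top Z_{ik}$. Let $e_r(y)$ be the elementary symmetric polynomial of degree $r$ in $y_1,\dots,y_m$. Define
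$$S(\xi)=\sum_{r\ge d,\ r\text{ even}}e_r(y),\qquad M(\xi)=e_d(y),\qquad U(\xi)=(M(\xi),\phi(\xi)).$$
Here $\phi$ is a deterministic Euclidean feature map with
$$\langle\phi(i,\beta),\phi(\tilde i,\tilde\beta)\rangle=\mathbf 1\{i=\tilde i\}\,\Gamma_i(\beta,\tilde\beta).$$
It exists because $\Psi$ is a polynomial with nonnegative coefficients. The statistic $S$ is unbiased for $\Psi(a\ell\beta^\top x_i)$ whatever $R_i$ is.

Divide each family into $g=\lceil p^\delta\rceil$ batches of a common size $k_0=p^{\kappa-\delta+o(1)}$, discarding fewer than $g$ studies. For a batch from $\mathcal A$ and a batch from $\mathcal B$, let $w$ be the sum of their measures $w_{ij}$. For scalar or vector functions $f,f'$, put
$$\|f,f'\|=\Big\|\int f(\xi)\otimes f'(\xi')\,dw(\xi,\xi')\Big\|.$$
The *polynomial test* rejects if, for some pair of batches,
$$\mathcal T=\max\{\|f,f'\|:f\in\{S,U\},\ f'\in\{S',U'\}\}>z,\qquad z=k_0^2p^{-\delta}.$$

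The *one-family* version corresponds to $b=0$. It deletes everything that refers to $\mathcal B$, including $b$ in (4), and uses $z=k_0p^{-\delta}$.

### 2.3 Screening on one family

For $a>\sqrt{2\kappa}$, choose $t\in(a,a+\sqrt{2\kappa})$ with $t^2/2-\kappa>J(a)-\delta$. *Screening a family at amplitude $a$* retains the coordinates $l$ for which $|\sum_kZ_{ikl}|>t\ell$ in some study of that family. The other family remains independent of the selection.

**Algorithm 1** (the test $\psi_{a,b}$, for $J(a)+J(b)>1$).

Assume $a\ge b$, exchanging the families if necessary. If an amplitude equals $\sqrt{2\kappa}$, lower it slightly, keeping $J(a)+J(b)>1$. Take $\delta$ with $10\delta<J(a)+J(b)-1$, small enough for (4) wherever the polynomial test is used.

1. If $a<\sqrt{2\kappa}$, apply the polynomial test to all coordinates and stop.
2. Otherwise screen $\mathcal A$ at amplitude $a$. Reject if more than $p^{1-J(a)+2\delta}$ coordinates remain, and accept if none remains.
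3. If no decision has been reached and $0<b<\sqrt{2\kappa}$, apply the one-family polynomial test to $\mathcal B$ on the remaining coordinates.
4. If no decision has been reached and $b>\sqrt{2\kappa}$, screen these coordinates using $\mathcal B$ at amplitude $b$. Reject if any remains.

If $b=0$, then $p^{1-J(a)+2\delta}<1$, so step 2 always decides.

## 3 Theoretical properties

We use the following conditions.

**(C.1)** $\log K/\ell\to\kappa<\infty$, $K\ge2$ and $n/\ell\to\infty$.

**(C.2)** $E(X_{i1l}-\mu_{il})^4\le C_0\sigma_{il}^4$ for all $i,l$, where $C_0\ge3$ is fixed.

**(C.3)** $s_{il}^2\le\omega s_{jl}^2$ for all $i,j,l$, where $\omega\in[1,\infty]$ is fixed.

Condition (C.2) follows from condition (A.1) of Wu and Hu. Condition (C.3) is empty when $\omega=\infty$. Let $\mathcal H_0$ and $\mathcal H_1(c)$ be the distributions that satisfy (C.2), (C.3) and the respective hypotheses in (1).

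**Proposition 1** *Assume (C.1) with $\kappa>0$, (3) and (4), and fix $\varrho>0$. For null studies and large $p$, the polynomial test rejects with probability at most $p_0p^{-J(a)-J(b)+7\delta}$. If a fraction at least $\varrho$ of the pairs are $(a,b)$-linked within the $p_0$ coordinates, its power tends to one uniformly. Both assertions include the one-family case $b=0$.*

**Theorem 1** (lower bound) *Assume (C.1), with $\kappa\ge0$, and let $0<c<c^*(\kappa,\omega)$. Every sequence of tests $\psi$ satisfies*
$$\inf_{P\in\mathcal H_1(c)}E_P\psi\le\sup_{P\in\mathcal H_0}E_P\psi+o(1).$$
*This remains true for Gaussian data with suitably chosen known covariance matrices.*

**Theorem 2** (attainment) *Assume (C.1), with $\kappa>0$, and let $c>c^*(\kappa,\omega)$. There are tests $\psi$, which may depend on $\kappa,\omega,c$, such that*
$$\sup_{P\in\mathcal H_0}E_P\psi+\sup_{P\in\mathcal H_1(c)}E_P(1-\psi)\to0.$$

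**Corollary 1** *The constant (2) takes the following values.*

| Range of $\kappa$ | $c^*(\kappa,1)$ | $c^*(\kappa,\infty)$ |
|---|---|---|
| $[0,1/6]$ | $\sqrt{2+4\kappa}-2\sqrt\kappa$ | $\sqrt{2+2\kappa}-\sqrt{2\kappa}$ |
| $[1/6,1/3]$ | $\sqrt{1-2\kappa}$ | $\sqrt{2+2\kappa}-\sqrt{2\kappa}$ |
| $[1/3,1]$ | $\sqrt{(1-\kappa)/2}$ | $\sqrt{1-\kappa}$ |
| $[1,\infty)$ | $0$ | $0$ |

*For $1/3\le\kappa\le1$ and finite $\omega$, we have $c^*(\kappa,\omega)^2=(1-\kappa)\,\omega/(1+\omega)$.*

**Remark 1** Since $c^*(0,\omega)=\sqrt2$, the constant of Wu and Hu cannot be improved when $K=p^{o(1)}$. It can be improved for every $\kappa>0$. Under fourth moments their power theorems require $p=o(n)$, whereas Theorem 2 needs only $\log p=o(n)$.

We next consider their studentized tests $\Phi_{s,\alpha}$ and $\Phi^s_{s,\alpha}$, using sample covariance matrices and exact bootstrap quantiles. The first compares the largest studentized pairwise difference with its Gaussian bootstrap quantile. The second does so after discarding the coordinates whose largest studentized difference is below a threshold $(1+o(1))\sqrt{2\log(pK^2)}$. Put
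$$c_{\max}(\kappa,\omega)=\sqrt{2+4\kappa}-\sqrt{2\kappa}\,\frac{1+\sqrt\omega}{\sqrt{1+\omega}},$$
where the fraction equals one for $\omega=\infty$.

**Theorem 3** *Assume (C.1) with $\kappa>0$, fix $\alpha\in(0,1)$, and let $\psi$ be either of these tests.*

*(i) If $c>c_{\max}$, its power tends to one uniformly over the Gaussian members of $\mathcal H_1(c)$.*

*(ii) If $0<c<c_{\max}$, there are Gaussian $P_0\in\mathcal H_0$ and $P_1\in\mathcal H_1(c)$ with $E_{P_1}\psi-E_{P_0}\psi\to0$.*

**Corollary 2** *For $\kappa>0$, we have $c^*\le c_{\max}$. Equality holds exactly when $\omega<\infty$ and either $\kappa\le1/(4\omega+2)$, or $\omega\ge4$ and $\kappa=1/(\omega-1)$.*

**Remark 2** With equal standard errors, the maximum tests reach the boundary exactly when $\kappa\le1/6$. With unrestricted variances they miss it for every $\kappa>0$. In that case $c_{\max}\ge1$ for all $\kappa$, although $c^*=0$ for $\kappa\ge1$.

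## 4 Conclusion and discussion

Theorems 1 and 2 determine how far the separation condition of Wu and Hu can be weakened when $K$ is a power of $p$. They also give the exact cost of unequal variances. Not knowing the covariance matrices has no further first-order cost, because the lower bound allows them to be known. For Gaussian data, screening on the data used for testing leaves the power threshold of the studentized test unchanged. Screening on other groups, as in Algorithm 1, lowers the effective dimension by a power of $p$.

The results concern the leading constant only. For $\kappa\ge1$ we do not determine the smaller order of the optimal separation. Even for $\omega=1$, the lower bound uses different correlation matrices in different groups, so the boundary under a common covariance matrix is not established here. Finally, our test has large constants and is intended to prove attainability. We make no claim about its finite-sample performance.

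## A Appendix

We begin with auxiliary results. All $o(1)$ terms are uniform over the distributions considered. The first lemma is a version of the lower bound of Ingster (1997).

**Lemma 1** *Let $N=p^{\lambda+o(1)}$, $0<a<I(\lambda)$ and $\theta=a\sqrt\ell$. Let $Q_0=N(0,I_N)$, and let $Q_1$ be obtained by adding $\theta$ to one uniformly chosen coordinate. Then $Q_0^{\otimes K}$ and $Q_1^{\otimes K}$ have total variation distance $o(1)$.*

*Proof.* The likelihood ratio is $N^{-1}\sum_he^{\theta\xi_h-\theta^2/2}$. If $a^2<\lambda-\kappa$, its variance is at most $e^{\theta^2}/N=o(1/K)$, which suffices.

Otherwise $\lambda>3\kappa$ and $a>\sqrt{2\kappa}$. Choose $b\in(\sqrt{2\kappa},a)$ with $(a+b)^2/2-b^2<\lambda-\kappa$. This is possible because $a<I(\lambda)$. Retain only the summands with $\xi_h\le(a+b)\sqrt\ell$. The truncated ratio has mean $1-O(p^{-b^2/2})=1-o(1/K)$. Its variance is at most
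$$N^{-1}p^{a^2-(a-b)^2/2}=o(1/K).$$
The product of $K$ truncated ratios therefore tends to one in $L^2$. The full product dominates it and has mean one, so it tends to one in $L^1$. ∎

**Lemma 2** *Assume (C.1) and (C.2), and put $t_{il}=\sqrt{n'/\ell}\,EY_{i1l}/\operatorname{sd}(Y_{i1l})$. For some $\eta_p\to0$, with probability tending to one, (3) holds and, for all $i,l$,*
$$|x_{il}-t_{il}|\le\eta_p\ \text{ if }|t_{il}|\le2,\qquad |x_{il}|\ge2-\eta_p\ \text{ otherwise}.$$

*Proof.* Independent sums preserve the kurtosis bound $C_0\ge3$. By the Chebyshev and Hoeffding inequalities, each standardized median-of-means estimate has error $O(\sqrt{\ell/m'})$, except with probability $p^{-\kappa-3}$. A union bound shows that every inflated scale estimate lies between $\operatorname{sd}(Y_{i1l})$ and $(1+o(1))\operatorname{sd}(Y_{i1l})$.

Clipping is $1$-Lipschitz. Hence $R_{i,ll}\le1$, the differences of clipped variables have bounded fourth moments, and the same union bound gives $|\hat R_i-R_i|_\infty=o(1)$. Also $|Z_{ik}|_\infty\le1/T\to0$.

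Write a scaled coordinate before clipping as $\nu+\xi$, where $E\xi=0$, $E\xi^2=1-o(1)$ and $E\xi^4\le C_0$. Then $T^2\nu=(1+o(1))t_{il}$.

If $|\nu|\le T/2$, clipping changes the variable by at most $|\xi|\mathbf 1\{|\xi|>T/2\}$. Thus $|x_{il}-T^2\nu|\le8C_0/T$ and $R_{i,ll}=1-o(1)$. If $|\nu|>T/2$, monotonicity of the clipped mean in $\nu$ gives $|x_{il}|\ge T^3/2-8C_0/T$. These bounds prove the lemma. ∎

Put $\bar\Psi(u)=\sum_{r\ge d}|u|^r/r!$. We shall use
$$(|u|/d)^d\le\Psi(u)\le\bar\Psi(u)\le e^{|u|},\qquad \bar\Psi(tu)\le t^d\bar\Psi(u)\quad(0\le t\le1).\tag{5}$$

**Lemma 3** *Fix $H>0$ and put $\tau_0=\epsilon e^{-D/\epsilon}$. Uniformly for $d\le|u|\le H\ell$, we have $\Psi(u)=e^{|u|}p^{o(1)}$. For large $p$ and $0\le u\le H\ell$,*
$$\bar\Psi(u+\tau_0\ell)\le e^{2d}\{\Psi(u)+p^{-D}\}.\tag{6}$$

*Proof.* For the first assertion, retain an even $r\in[|u|,|u|+2]$ and use Stirling's formula, noting that $(1-r/m)^r=p^{-o(1)}$. Since $\tau_0\ell\le d$, this also proves (6) for $u\ge d$.

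For $\tau_0\ell\le u<d$, (5) gives $\bar\Psi(2u)\le(u/d)^de^{2d}\le e^{2d}\Psi(u)$. For $u<\tau_0\ell$, it gives $\bar\Psi(2\tau_0\ell)\le(\tau_0/\epsilon)^de^{2d}\le e^{2d}p^{-D}$. ∎

The next lemma is the reason arbitrary correlation does no harm. Its proof uses an energy increment, as in the weak regularity lemma of Frieze and Kannan (1999).

**Lemma 4** *There is $L=L(a,b,\epsilon)$ such that the following holds for large $p$. For any positive semidefinite $\hat R_i,\hat R_j$ of order $p_0\le p$ with diagonals at most one, there is a finite nonnegative measure $w$ on $\mathcal D_i\times\mathcal D_j'$ satisfying*
$$\int\Psi(a\ell\beta^\top x)\Psi(b\ell\gamma^\top x')\,dw(\beta,\gamma)\ge1\tag{7}$$
*whenever $|x_l|\ge a$ and $|x_l'|\ge b$ for some $l$, and*
$$Q(w):=\iint\Gamma_i(\beta,\tilde\beta)\Gamma_j'(\gamma,\tilde\gamma)\,dw\,dw\le p_0p^{-a^2-b^2+5\epsilon}.\tag{8}$$
*The one-family statement, with all references to $b,\gamma,x'$ deleted, also holds.*

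*Proof.* We treat two families. Deleting the second factor throughout proves the other statement.

Replace $x,x'$ by $x/a,x'/b$, and put $\Lambda=a^2\ell$, $\Lambda'=b^2\ell$. For a finitely supported probability $\pi$ on the admissible pairs $(x,x')$, let $F(w,\pi)$ be the $\pi$-average of the integral in (7).

The set $\{w\ge0:Q(w)\le1\}$ is convex and weakly compact, since the kernel is continuous, positive semidefinite and at least $p^{-2D}$. The function $F$ is affine in each argument and continuous in $w$. Under these conditions, the minimax theorem of Fan (1953) gives $\max_w\inf_\pi F=\inf_\pi\max_wF$. It therefore suffices to find, for every $\pi$, a nonzero $w$ with
$$F(w,\pi)^2/Q(w)\ge p^{a^2+b^2-5\epsilon}/p_0.\tag{9}$$

Assign to each atom of $\pi$ one admissible index $l$. As $\Psi$ is even, we may change signs so that $x_l,x_l'\ge1$. Let $\pi_l$ be the mass assigned to $l$, and $P_l$ the corresponding conditional law. Keep the indices with $\pi_l\ge1/(2p_0)$. Their total mass is at least $1/2$.

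Choose
$$H=1+2/\min(a,b)^2,\qquad \tau=\min\{1/3,\ \tau_0/\max(a,b)^2\},$$
and $\zeta>0$ so small that $\{(1+\tau^2/8)/(1+\tau^2/2)\}^{1/\zeta}\le1/4$. Choose an integer $t_*$ with $(1+\tau^2/8)^{t_*}>4H^2$, and set $L=2^{t_*}$.

Let $\mathcal D^{(t)}$ be the set of $(\beta,\gamma)\in\mathcal D_i\times\mathcal D_j'$ with both $\ell_1$ norms at most $2^t$. Define
$$A_t(l)=\max\big\{hh'\,P_l(\beta^\top x\ge h,\ \gamma^\top x'\ge h')^\zeta:\ (\beta,\gamma)\in\mathcal D^{(t)},\ 1\le h,h'\le2H\big\}.$$
The maximum is attained by upper semicontinuity. Using coordinate vectors, we see that $1\le A_0(l)\le\dots\le A_{t_*}(l)\le4H^2$. Hence, for some $t=t(l)<t_*$,
$$A_{t+1}(l)\le(1+\tau^2/8)A_t(l).\tag{10}$$
Let $(\beta_l,\gamma_l,h_l,h_l')$ attain $A_t(l)$, and let $E_l$ be the event in its definition. Then $P_l(E_l)\ge c_0:=(2H)^{-2/\zeta}$.

*Case 1: $h_l\ge H$ or $h_l'\ge H$ for some retained $l$.* Suppose the former, and let $w$ be the unit mass at $(\beta_l,\gamma_l)$. Lemma 3 gives $F\ge p^{a^2H+b^2-1-o(1)}$, while $Q\le4p^{a^2+b^2}$. Since $a^2(H-1)\ge2$, (9) follows.

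*Case 2: $h_l,h_l'<H$ for all retained $l$.* Fix $(\beta,\gamma)\in\mathcal D^{(t(l))}$. We claim that, with $P_l$-probability at least $c_0/2$,
$$|\beta^\top x|\ge|\beta^\top\hat R_i\beta_l|-\tau,\qquad |\gamma^\top x'|\ge|\gamma^\top\hat R_j\gamma_l|-\tau.\tag{11}$$

For the first inequality we may assume $\rho:=\beta^\top\hat R_i\beta_l\ge\tau$, changing the sign of $\beta$ if needed. Put
$$\beta^*=(\beta_l-\tau\beta)/(1-2\tau\rho+\tau^2)^{1/2}.$$
The denominator lies between $1-\tau$ and $1-\tau\rho+\tau^2/2\le1$. In particular $(\beta^*,\gamma_l)\in\mathcal D^{(t(l)+1)}$. On the event $E=E_l\cap\{\beta^\top x<h_l(\rho-\tau)\}$,
$$\beta^{*\top}x\ge h_l\frac{1-\tau\rho+\tau^2}{1-\tau\rho+\tau^2/2}\ge h_l(1+\tau^2/2).$$
The last quantity is at most $2H$. Thus (10) and the choice of $\zeta$ imply $P_l(E)\le P_l(E_l)/4$. The same argument applies to $\gamma$, which proves (11).

Choose a set $\mathcal I$ of retained indices with a common value of $t(l)$ and total mass at least $1/(2t_*)$. Let $w$ put mass $\pi_l$ at $(\beta_l,\gamma_l)$ for each $l\in\mathcal I$. The events $E_l$ give
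$$F\ge c_0\sum_{l\in\mathcal I}\pi_l^2\,\Psi(\Lambda)\Psi(\Lambda')\ge p^{a^2+b^2-o(1)}/p_0\ge1/p.\tag{12}$$
By (11), we also have $F\ge c_0F_0/2$, where
$$F_0=\sum_{k,l\in\mathcal I}\pi_k\pi_l\,\Psi\big(\Lambda(|\beta_k^\top\hat R_i\beta_l|-\tau)_+\big)\,\Psi\big(\Lambda'(|\gamma_k^\top\hat R_j\gamma_l|-\tau)_+\big).$$
Applying (6) to both factors of $Q$, and using $D=a^2+b^2+1$, we get
$$Q\le4e^{4d}(F_0+3/p)\le p^{4\epsilon+o(1)}F.$$
Together with (12), this proves (9). ∎

For the analysis only, we split $S$ into a nonnegative part and a remainder. For $\xi=(i,\beta)$, put $u=a\ell\beta^\top x_i$ and $q=(|u|/d)^d$. Define
$$G=e^dq+\tfrac12\mathbf 1\{|u|>d\}\Big\{\prod_k(1+y_k)+\prod_k(1-y_k)\Big\},$$
$$V=S-G,\qquad \Theta=(q,\phi),\qquad C=e^{3d}=p^{3\epsilon+o(1)}.$$
By (3), $|y_k|\le aL\eta_p\to0$. Hence $G\ge0$ for large $p$. By (5), $EG\ge\Psi(u)$.

**Lemma 5** *Under (3) and (4), the following hold for large $p$.*

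*(i) For $f\in\{U,V\}$ and all $\xi,\tilde\xi$,*
$$|E\langle f(\xi),f(\tilde\xi)\rangle|\le C^2\langle\Theta(\xi),\Theta(\tilde\xi)\rangle,\qquad \langle EU(\xi),EU(\tilde\xi)\rangle\ge\langle\Theta(\xi),\Theta(\tilde\xi)\rangle\ge0.$$
*For null studies, the first inequality also holds for $f=S$.*

*(ii) Fix $\varrho>0$. For $N\ge\varrho k_0$ distinct studies, let $X_i=\int G(i,\beta)\,dv_i(\beta)$, where the $v_i$ are finite nonnegative measures and $EX_i\ge\nu>0$. Then $\sum_iX_i\ge\nu N/4$ with probability $1-o(1)$, uniformly in the $v_i$ and $\nu$.*

*Proof.* (i) The second inequality follows from $EM=\binom md(u/m)^d\ge q$. For the first, put $y_k^\circ=y_k-u/m$ and expand
$$e_r(y)=\sum_{s\le r}\binom{m-s}{r-s}(u/m)^{r-s}e_s(y^\circ).$$
Each coefficient is at most $|u|^{r-s}/(r-s)!$ in absolute value. Consequently, for $f\in\{M,V\}$,
$$f=\sum_sc_se_s(y^\circ),\qquad |c_s|\le2e^d(|u|/d)^{(d-s)_+}.$$
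For $M$ this is immediate. If $|u|\le d$, the coefficient in $S$ is bounded by $\sum_{r\ge(d-s)_+}|u|^r/r!$, which proves the bound for $S$ and $V$. If $|u|>d$, then $V=-e^dq-\sum_{r<d,\ r\text{ even}}e_r(y)$, and we use $\sum_{r<d-s}|u|^r/r!$ instead. For null studies, $|u|\le d$ always holds.

For two directions in the same study, let $\chi=a^2\ell\beta^\top R_i\tilde\beta$. Terms of different degrees are orthogonal, and
$$Ee_s(y^\circ)e_s(\tilde y^\circ)=\binom ms(\chi/m)^s.$$
For $s<d$, we have $(|u\tilde u|/d^2)^{d-s}(|\chi|/d)^s\le q\tilde q+(|\chi|/d)^d$. Summing over $s$ gives
$$|Ef(\xi)f(\tilde\xi)|\le8e^{3d}\{q\tilde q+\bar\Psi(\chi)\}.$$
By (3), $|\chi|\le a^2\ell|\beta^\top\hat R_i\tilde\beta|+o(\ell)$. Thus (6) gives $\bar\Psi(\chi)\le e^{2d}\Gamma_i(\beta,\tilde\beta)$. For different studies, independence gives the bound $4e^{2d}q\tilde q$. Since $9e^{5d}\le C^2$ for large $p$, (i) follows.

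(ii) Fix $s\in(0,1)$ with $(1+s)a^2/2<\kappa-\delta$. Each ratio $(1\pm y_k)/E(1\pm y_k)$ is uniformly $1+o(1)$ and has variance at most $(1+o(1))a^2\ell/m$. By Taylor's formula, its $(1+s)$th moment is at most
$$1+\{s(1+s)/2+o(1)\}a^2\ell/m.$$
Independence and Minkowski's inequality now show that $\tilde X_i=X_i/EX_i$ satisfies $E\tilde X_i^{1+s}\le p^{s(1+s)a^2/2+o(1)}$.

Hence, for some $B=p^{(1+s)a^2/2+o(1)}=o(k_0)$,
$$E\min(\tilde X_i,B)\ge1-B^{-s}E\tilde X_i^{1+s}\ge1/2.$$
These truncated variables have variance at most $B$. By Chebyshev's inequality, their sum is below $N/4$ with probability at most $16B/N\to0$. ∎

### A.1 Proof of Proposition 1

We first treat two families. Fix a pair of batches and put $\theta=\|\Theta,\Theta'\|$. Note that
$$\|f,f'\|^2=\iint\langle f(\xi),f(\tilde\xi)\rangle\,\langle f'(\xi'),f'(\tilde\xi')\rangle\,dw\,dw.$$
Because $w\ge0$ and the families are independent, Lemma 5(i) gives
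$$E\|f,f'\|^2\le C^4\theta^2\quad(f\in\{U,V\},\ f'\in\{U',V'\}),\qquad \|EU,EU'\|\ge\theta.\tag{13}$$

*Null studies.* Here (13) also covers $S$ and $S'$. Moreover, $q\le(aL\eta_p/\epsilon)^d$ is smaller than every fixed power of $1/p$, and so is $q'$. The term $p^{-D}$ in $\Gamma_i$ and the Cauchy–Schwarz inequality give $\|1,f'\|^2\le k_0p^D\|\phi,f'\|^2$, and likewise in the second argument. Since all kernels involved are nonnegative,
$$\theta^2\le4\|\phi,\phi'\|^2=4\sum_{i,j}Q(w_{ij})\le4k_0^2p_0p^{-a^2-b^2+5\epsilon}.$$
Markov's inequality and a union bound over the $g^2$ batch pairs bound the rejection probability by
$$4g^2C^4\max\theta^2/z^2\le p_0p^{-J(a)-J(b)+6\delta+17\epsilon+o(1)}.$$
This proves the first assertion.

*Linked pairs.* Put $\varrho'=\varrho/4$. Call a batch pair *dense* if it contains at least $\varrho'k_0^2$ linked pairs. For large $p$, a fraction at least $\varrho'$ of the batch pairs are dense. One of the $g$ cyclic matchings of batches therefore contains at least $\varrho'g$ dense pairs, whose statistics are independent. Since $gC^{-5}\to\infty$, it suffices to prove that every dense pair satisfies
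$$P(\mathcal T>z)>C^{-5}.\tag{14}$$

Suppose that (14) fails. We use the Paley–Zygmund inequality in the form
$$P(\|X\|\ge\|EX\|/2)\ge\|EX\|^2/(4E\|X\|^2).$$

*Step 1.* By (13), $\|U,U'\|\ge\theta/2$ with probability at least $C^{-4}/4$. Hence $\theta\le2z$.

*Step 2.* By (13), each of $\|V,U'\|$ and $\|V,V'\|$ exceeds $C^5z$ with probability at most $4C^{-6}$. As $G=S-V$,
$$P(\|G,U'\|>2C^5z)\le2C^{-5}.$$

*Step 3.* Condition on $\mathcal A$. Since $G\ge0$, Lemma 5(i) and the Paley–Zygmund inequality show that $\|G,U'\|\ge\|G,\Theta'\|/2$ with conditional probability at least $C^{-2}/4$. Therefore
$$P(\|G,\Theta'\|>4C^5z)\le8C^{-3}.$$

*Step 4.* Lemma 5(i) also gives $E(\|G,V'\|^2\mid\mathcal A)\le C^2\|G,\Theta'\|^2$. Thus $\|G,V'\|\le C^7z$ with probability $1-o(1)$. By symmetry, the same holds for $\|V,G'\|$. Now $GG'=SS'-GV'-VG'-VV'$. Since $21\epsilon<\delta$, with probability $1-o(1)$,
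$$\int GG'\,dw\le4C^7z=o(k_0^2).\tag{15}$$

*Step 5.* At least $\varrho'k_0/2$ studies $j$ have at least $\varrho'k_0/2$ linked partners $i$. For each linked pair, (7) gives $\int EG\,EG'\,dw_{ij}\ge1$. By Lemma 5(ii), each such $j$ satisfies
$$\sum_i\int G\,EG'\,dw_{ij}\ge\varrho'k_0/8$$
with probability $1-o(1)$. By Markov's inequality, at least half of them do so simultaneously with probability $1-o(1)$. Condition on $\mathcal A$ and apply Lemma 5(ii) to these studies. We obtain $\int GG'\,dw\ge\varrho'^2k_0^2/128$ with probability $1-o(1)$. This contradicts (15) and proves (14).

*One family.* Delete the second argument of $\|\cdot,\cdot\|$. The null calculation gives the bound $p_0p^{-J(a)+4\delta+11\epsilon+o(1)}$. Under the alternative, at least $\varrho'g$ batches contain at least $\varrho'k_0$ studies with $|x_i|_\infty\ge a$. If (14) failed for such a batch, Steps 1 and 2 would give $\int G\,dw\le2C^5z=o(k_0)$ with probability $1-o(1)$. This contradicts (7) and Lemma 5(ii). ∎

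### A.2 Proof of Theorem 1

By continuity of $I$, we can choose a finite $v\le\omega$, exponents $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2<1$, and amplitudes $a_1,a_2$ such that
$$(\sqrt v\,a_1+a_2)/\sqrt{1+v}\ge c,$$
where for each $r\in\{1,2\}$ either $a_r=0$ or $0<a_r<I(\lambda_r)$.

Put $N_r=\lceil p^{\lambda_r}\rceil$. Label the groups by distinct binary words of length $t_0=\lceil\log_2K\rceil$. For large $p$, we have $t_0N_1N_2\le p$.

An observation of group $i$ is built from independent Gaussian vectors $\xi\in\mathbb R^{N_1}$ and $\xi'\in\mathbb R^{N_2}$, each with covariance $n_i$ times the identity. Its coordinate indexed by $(t,h,h')\in[t_0]\times[N_1]\times[N_2]$ is
$$\sqrt v\,\xi_h\ \text{ if bit }t\text{ of group }i\text{ is }1,\qquad -\xi'_{h'}\ \text{ otherwise}.$$
The remaining coordinates are independent $N(0,n_i)$ variables. Every $s_{il}^2$ equals $1$ or $v$, so (C.2) and (C.3) hold.

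Under the null, all means vanish. Under the alternative, choose $h_i\in[N_1]$ and $h_i'\in[N_2]$ independently and uniformly for each group. Give $\xi_{h_i}$ mean $a_1\sqrt\ell$ and $\xi'_{h_i'}$ mean $a_2\sqrt\ell$, and leave the other means zero.

Any two groups differ in some bit $t$. Say that $i$ has a one there and $j$ a zero. At coordinate $(t,h_i,h_j')$, their standardized mean difference is
$$(\sqrt v\,a_1+a_2)\sqrt\ell/\sqrt{1+v}\ge c\sqrt\ell.$$
Thus the prior is supported on $\mathcal H_1(c)$.

The sample means of the latent vectors are sufficient and have identity covariance. By Lemma 1, applied separately to $\xi$ and $\xi'$, the mixture alternative and the null have total variation distance $o(1)$. The observations are a function of the latent data and the additional noise, so the theorem follows. ∎

### A.3 Proof of Theorem 2

We first show that, under (3), the test $\psi_{a,b}$ has vanishing errors for null studies against the alternative that a fixed fraction $\varrho$ of the pairs are $(a,b)$-linked. If $a<\sqrt{2\kappa}$, this is Proposition 1. Suppose that $a>\sqrt{2\kappa}$.

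For null studies, Bernstein's inequality and (3) show that a coordinate survives screening with probability at most $p^{\kappa-t^2/2+o(1)}\le p^{-J(a)+\delta}$. Step 2 of Algorithm 1 therefore rejects with probability at most $p^{-\delta}$. Conditionally on $\mathcal A$, steps 3 and 4 reject with probability at most $p^{1-J(a)-J(b)+9\delta}=o(1)$.

For the power, we use Kolmogorov's lower exponential bound (Ledoux and Talagrand 1991, Lemma 8.1). It states that a sum of independent centered variables bounded by $B$, with total variance $\sigma^2$, exceeds $y$ with probability at least $\exp\{-(1+o(1))y^2/(2\sigma^2)\}$ when $y/\sigma\to\infty$ and $yB/\sigma^2\to0$. It follows that, if $|x_{il}|\ge a$,
$$P\Big(\Big|\sum_kZ_{ikl}\Big|>t\ell\Big)\ge p^{-(t-a)^2/2-o(1)}.$$
When $|x_{il}|>1/\eta_p$, Chebyshev's inequality gives this bound instead. Recall that $(t-a)^2/2<\kappa$. Hence, given one such coordinate in each of a fixed fraction of the studies, at least one of these coordinates survives with probability $1-o(1)$.

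At least $\varrho|\mathcal B|/2$ studies in $\mathcal B$ have at least $\varrho|\mathcal A|/2$ linked partners. With probability $1-o(1)$, at least half of them have a surviving coordinate with $|x_{jl}|\ge b$. On this event, step 2 either rejects or passes to step 3 or 4. Step 3 then has power $1-o(1)$ by Proposition 1, and step 4 does by the preceding paragraph.

It remains to choose the amplitudes. Each block mean has coordinate variances $(1+o(1))n's_{il}^2$.

*The case $\omega=\infty$.* Under $H_0$ all $t_{il}$ vanish, so the studies are null by Lemma 2. By Corollary 1, $c^*=I(1)$. Choose $a\in(I(1),\min(c,2))$, so that $J(a)>1$. Under $H_1(c)$, Lemma 2 shows that every pair is $(a,0)$-linked. The test $\psi_{a,0}$ has the required properties.

*The case $\omega<\infty$.* Under $H_0$, the Chebyshev and Hoeffding inequalities give
$$|\hat\mu_l-\mu_{1l}|\le2\max_is_{il}\le2\sqrt\omega\min_is_{il}\quad\text{for all }l,$$
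except with probability $pe^{-|\mathcal C|/8}=o(1)$. Thus $t_{il}=O(\ell^{-1/2})$, and the studies are null after enlarging $\eta_p$.

Let $h=\min\{1/4,(c-c^*)/4\}$. Reject if $\psi_{a,b}$ rejects for some $a,b\in h\mathbb Z\cap[0,2]$ with $J(a)+J(b)>1$. There are finitely many such points, so the size tends to zero.

Under $H_1(c)$, the triangle inequality gives, for each $(i,j)\in\mathcal A\times\mathcal B$, a coordinate $l$ with
$$\frac{s_{il}|t_{il}|+s_{jl}|t_{jl}|}{(s_{il}^2+s_{jl}^2)^{1/2}}\ge c-o(1).$$
Round $\min(|x_{il}|,2)$ and $\min(|x_{jl}|,2)$ down to grid values $a,b$. We claim that $J(a)+J(b)>1$.

If $|t_{il}|$ or $|t_{jl}|$ is at least $2$, one of $a,b$ is at least $3/2$, and the claim follows. Otherwise, Lemma 2 gives
$$(s_{il}a+s_{jl}b)/(s_{il}^2+s_{jl}^2)^{1/2}>c^*.$$
If $J(a)+J(b)\le1$, then $a=I(\lambda)$ and $b\le I(1-\lambda)$ for $\lambda=J(a)$. This contradicts (2), after exchanging $a$ and $b$ if $s_{il}<s_{jl}$.

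Some grid point is therefore obtained for a fraction at least $(2/h+1)^{-2}$ of the pairs. Its test has power tending to one. ∎

### A.4 Proof of Theorem 3

Write the sample means as $\mu_{il}+s_{il}\xi_{il}$, with standard normal $\xi_{il}$. By (C.1), all sample variances are uniformly ratio-consistent. The bootstrap coordinates have unit variance. Thus the screening threshold and both critical values are at most $(\sqrt{2+4\kappa}+o(1))\sqrt\ell$.

(i) Split the groups into two halves. For $i$ in the first and $j$ in the second, let $l(i,j)$ attain $\Delta_{ij}$, and let $\varsigma_{ij}$ be the sign of the mean difference there. For each $j$, choose $i(j)$ to maximize $\varsigma_{ij}\xi_{i,l(i,j)}$. These are maxima of independent standard normal variables. For any fixed small $\epsilon>0$, all of them exceed $(\sqrt{2\kappa}-\epsilon)\sqrt\ell$ with probability tending to one.

Given the first half, the variables $-\varsigma_{i(j)j}\xi_{j,l(i(j),j)}$ are again independent standard normal, so one of them exceeds the same level with probability tending to one. For that pair, the standardized difference is at least
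$$\Big\{c+(\sqrt{2\kappa}-\epsilon)\frac{s_{il}+s_{jl}}{(s_{il}^2+s_{jl}^2)^{1/2}}\Big\}\sqrt\ell.$$
By (C.3), the fraction is at least $(1+\sqrt\omega)/\sqrt{1+\omega}$. For small $\epsilon$, the studentized difference exceeds all three thresholds, and both tests reject.

(ii) Choose a finite $v\le\omega$ with $c<c_{\max}(\kappa,v)$, and use the binary labels of Section A.2. Let all coordinates be independent. In coordinate $t\le t_0$, a group with bit one has $s_{it}^2=v$ and mean $c\sqrt{(1+v)\ell}$. All other entries have $s_{il}=1$ and mean zero. This defines $P_1\in\mathcal H_1(c)$. Obtain $P_0$ by subtracting the means, and couple the two samples in this way.

On the first $t_0$ coordinates, $\max|\xi_{it}|\le(\sqrt{2\kappa}+o_P(1))\sqrt\ell$. Under either law, every studentized difference there is at most
$$\Big[\max\Big\{2\sqrt\kappa,\ c+\sqrt{2\kappa}\frac{1+\sqrt v}{\sqrt{1+v}}\Big\}+o_P(1)\Big]\sqrt\ell.$$
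The maximum in braces is strictly below $\sqrt{2+4\kappa}$. These coordinates are therefore screened out under both laws. The other coordinates and the sample covariance matrices coincide in the two samples, so the screened decisions agree with probability tending to one.

For the unscreened test, it remains to show that the critical value is at least $(\sqrt{2+4\kappa}-o_P(1))\sqrt\ell$. Take $y^2=(1+2\kappa-\epsilon)\ell$ with $0<\epsilon<1$. In each of the other coordinates, the event that the first half contains some $\xi_{il}>y$ and the second some $\xi_{jl}<-y$ has probability $p^{-1+\epsilon+o(1)}$. By independence, the expected maximum absolute standardized difference over these coordinates is at least $(\sqrt{2+4\kappa}-o(1))\sqrt\ell$.

The bootstrap covariance of these differences has entrywise error $o_P(1)$. Chatterjee (2005) showed that the expected maxima of two centered Gaussian vectors of length $N$ differ by at most $\sqrt{\gamma\log N}$, where $\gamma$ is the largest difference between their increment variances. The conditional expected bootstrap maximum thus has the same lower bound, up to $o_P(\sqrt\ell)$. By Gaussian concentration, its $(1-\alpha)$-quantile differs from its mean by $O(1)$. This completes the proof. ∎

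### A.5 Proof of Corollaries 1 and 2

The function $I^2$ is convex and vanishes at zero. Hence $I(\lambda)^2+I(1-\lambda)^2\le I(1)^2$. The Cauchy–Schwarz inequality gives $c^*(\kappa,\infty)\le I(1)$, and taking $\lambda=1$, $v\to\infty$ gives equality.

Since $I$ vanishes on $[0,\kappa]$ and is concave on $[\kappa,\infty)$,
$$c^*(\kappa,1)=\max\{I(1),2I(1/2)\}/\sqrt2.$$
If $\kappa\le1/3$, then $a=I(1/2)\ge\sqrt{\kappa/2}$. Consequently $J(2a)=2a^2+2a\sqrt{2\kappa}\ge2J(a)=1$, so the second term is the larger.

If $\kappa\ge1/3$, then $I(\lambda)^2=(\lambda-\kappa)_+$ on $[0,1]$. When both terms in (2) are positive, the ratio there is at most $\sqrt{1-2\kappa}\le\sqrt{(1-\kappa)/2}$. Otherwise it is largest at $\lambda=1$, $v=\omega$. This proves Corollary 1.

For Corollary 2, note that
$$I(\lambda)\le\sqrt{2(\lambda+\kappa)}-\sqrt{2\kappa},$$
with equality exactly when $\lambda=0$ or $\lambda\ge3\kappa$. By the Cauchy–Schwarz inequality, the ratio in (2) is at most $c_{\max}(\kappa,v)$, which increases strictly in $v$.

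For finite $\omega$, equality therefore holds exactly when $v=\omega$,
$$1-\lambda=(1+2\kappa)/(1+\omega)-\kappa,$$
and both $\lambda$ and $1-\lambda$ lie in $\{0\}\cup[3\kappa,\infty)$. Here $\lambda\ge1-\lambda$. The case $1-\lambda\ge3\kappa$ gives $\kappa\le1/(4\omega+2)$. The case $\lambda=1$ gives $\kappa=1/(\omega-1)\le1/3$. For $\omega=\infty$, we have $I(1)\le\sqrt{2+2\kappa}-\sqrt{2\kappa}<c_{\max}$. ∎

## References

Arias-Castro, E., Candès, E. J., Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *The Annals of Statistics, 39*, 2533–2556.

Cai, T. T., Liu, W., Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *Journal of the Royal Statistical Society: Series B, 76*, 349–372.

Cai, T. T., Xia, Y. (2014). High-dimensional sparse MANOVA. *Journal of Multivariate Analysis, 131*, 174–196.

Chang, J., Zheng, C., Zhou, W.-X., Zhou, W. (2017). Simulation-based hypothesis testing of high dimensional means under covariance heterogeneity. *Biometrics, 73*, 1300–1310.

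Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chhor, J., Mukherjee, R., Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: Sharp minimax rates. arXiv:2211.08580.

Donoho, D., Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics, 32*, 962–994.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences, 39*, 42–47.

Frieze, A., Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica, 19*, 175–220.

Hall, P., Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics, 38*, 1686–1732.

He, Y., Xu, G., Wu, C., Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *The Annals of Statistics, 49*, 154–181.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics, 6*, 47–69.

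Kotekal, S., Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Lin, Z., Lopes, M. E., Müller, H.-G. (2023). High-dimensional MANOVA via bootstrapping and its application to functional and sparse count data. *Journal of the American Statistical Association, 118*, 177–191.

Wu, L., Hu, J. (2024). Multi-sample hypothesis testing of high-dimensional mean vectors under covariance heterogeneity. *Annals of the Institute of Statistical Mathematics, 76*, 579–615.

Zhong, P.-S., Chen, S. X., Xu, M. (2013). Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. *The Annals of Statistics, 41*, 2820–2851.
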